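# Candidate Parent Subsets: Sharp Approximation Threshold for Compact QUBO Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact formulations for quadratic unconstrained binary optimization (QUBO) write each term of an objective function as the union of two sets and spend one bit on each set. In Bayesian network structure learning, these sets are the candidate parent subsets, and a smallest family of them is currently found by integer programming. In this paper, we determine how closely a polynomial-time algorithm can approach this optimum. For parent sets of size at most $m$, the best approximation ratio is $(1+o(1))\,2^m/\sqrt{2\pi m}$ as $m\to\infty$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same threshold holds for decomposed quadratization by unions and for conventional quadratization by substitution. Without a limit on $m$, giving every candidate parent set its own bit is an essentially optimal approximation algorithm, unless $\mathrm P=\mathrm{NP}$.

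## 1 Introduction

Score-based structure learning chooses a parent set for each vertex of a Bayesian network so that the graph is acyclic and the total score is maximal. O'Gorman et al. (2015) expressed this task as a QUBO. Since annealing hardware offers a limited number of bits, the size of the formulation decides which instances can be run.

Shikuri (2025) reduced this size with candidate parent subsets. Every candidate parent set is written as the union of two subsets, each subset receives a bit, and the score is stored in the coupler between the two bits. At best, $\lambda$ parent sets then need about $\sqrt{2\lambda}$ bits. The subsets are chosen by an integer program, which in the reported experiments is stopped at a time limit. This raises a question: **how many extra bits must we accept if the subsets are chosen in polynomial time?**

Related problems have mostly been studied for exact optimization. Minimizing the number of substitutions in the quadratization of Rosenberg (1975) is NP-hard for cubic polynomials (Boros and Hammer 2002), and so is minimum recursive linearization (Raghunathan et al. 2022). Anthony et al. (2017) bound the size of pairwise covers, and Füredi and Katona (2006) solve the case of all sets with at most four elements. For minimum AND-circuits of degree $m$, Arpe and Manthey (2009) prove APX-hardness and obtain the ratio $m-3/2$. Their objective pays for every term, whereas a QUBO stores the terms in couplers. For our problem, a greedy rule gives the ratio $2^m-1$. We know of no earlier constant ratio $o(2^m)$, and of no hardness factor that grows with $m$.

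In this study, we show that the threshold is asymptotically half the width of the Boolean lattice:
$$\frac12\binom{m}{\lfloor m/2\rfloor}\sim\frac{2^m}{\sqrt{2\pi m}}.$$
We first rewrite the problem as hitting all maximal intersecting families inside each parent set. These families have $2^{m-1}$ members. We then round a linear program so that, in effect, only an antichain of each family has to be paid for (Theorem 3.5). A reduction from partite vertex cover matches this bound, including its constant (Theorem 4.3).

The closest algorithmic work is by Guruswami and Sandeep (2020). They hit the edges of a $t$-uniform hypergraph by $(t-1)$-subsets with ratio $(1/2+o(1))t$. That problem lives on one level of the lattice. Ours uses all levels at once, and the main difficulty is to avoid paying separately for the $\Theta(\sqrt m)$ central levels.

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$ and $K=\binom{m}{\lfloor m/2\rfloor}$. For nonnegative weights $p$ on sets, $p(\mathcal A)=\sum_{U\in\mathcal A}p_U$, and $\|p\|$ is the total weight. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Running times refer to fixed $m$, except in Section 4.2. Appendix A lists the symbols.

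### 2.1 Candidate Parent Subsets

Let $\mathcal F$ be a nonempty family of nonempty sets of size at most $m$. It represents the nonempty candidate parent sets of one vertex, or the terms of a multilinear polynomial.

**Definition 2.1.** A *base* of $\mathcal F$ is a family $\mathcal U$ of nonempty sets such that each $W\in\mathcal F$ equals $U\cup U'$ for some $U,U'\in\mathcal U$, possibly with $U=U'$. The minimum size of a base is $\mu(\mathcal F)$.

The candidate parent subsets of Shikuri (2025) are exactly the bases. Every family of $m$-sets can occur as $\mathcal F$: give its members the log score $1$ and all other sets the log score $0$.

### 2.2 Quadratization by Substitution

For general polynomials, Shikuri (2025) adds an assumption on inclusions: a set that is minimally covered by two or more other sets must be the union of two other sets. Conventional quadratization further requires the singletons of all variables that occur. One notion satisfies both requirements.

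**Definition 2.2.** A family is *closed* if each member with at least two elements is the union of two smaller members. The minimum size of a closed base of $\mathcal F$ is $\mu^*(\mathcal F)$.

The optima of all three problems lie between $\mu$ and $\mu^*$. Our algorithm returns a closed base and is compared with $\mu$. Our lower bound allows any base and compares it with $\mu^*$. Hence both results apply to all three problems.

The greedy rule repeatedly picks a $W\in\mathcal F$ that is not yet a union of two chosen sets and adds all its nonempty subsets. Each round adds a new member of a fixed optimal base. This gives a closed base of size at most $(2^m-1)\mu(\mathcal F)$.

### 2.3 Vertex Cover in Partite Hypergraphs

A $k$-partite $k$-uniform hypergraph is a nonempty set $H\subseteq[N]^{\mathcal T}$ with $|\mathcal T|=k$. Its vertices are the pairs $(T,v)\in\mathcal T\times[N]$. Let $\tau(H)$ and $\tau^*(H)$ be its integral and fractional vertex cover numbers. Both lie in $[1,N]$.

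**Theorem 2.3** (Sachdeva and Saket 2011). *Fix $k\ge4$ and $\eta>0$. Given $H$ and $t\ge1$, it is NP-hard to distinguish $\tau(H)\le t$ from $\tau(H)\ge(\frac k2-1+\frac1{2k}-\eta)t$.*

Their instances have polynomially related vertex weights. Cloning vertices removes the weights, and adding isolated vertices equalizes the parts. We also use that $\tau/\tau^*$ can be arbitrarily close to $k/2$ for every $k\ge3$ (Aharoni, Holzman, and Krivelevich 1996).

## 3 Approximation Algorithm

A base must contain a suitable *pair* of sets for each $W$. We replace this requirement by constraints that a single set can satisfy.

**Definition 3.1.** A *majority* on a nonempty set $W$ is an upward closed family $\mathcal M\subseteq2^W$ that contains exactly one of $S$ and $W\setminus S$ for every $S\subseteq W$.

It is well known that the majorities are exactly the maximal intersecting families.

**Lemma 3.2.** *A set $W$ is the union of two members of $\mathcal U$ if and only if $\mathcal U$ meets every majority on $W$.*

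*Proof.* See Appendix B.1. ∎

**Example 3.3.** There are four majorities on $\{1,2,3\}$. Three consist of the sets containing a fixed element, and the fourth consists of the sets of size at least two. Thus the chosen subsets must cover each element, and one of them must not be a singleton.

Lemma 3.2 gives a relaxation whose variables are indexed by the nonempty subsets of members of $\mathcal F$:
$$\text{minimize }\|x\|\quad\text{subject to }x\ge0,\quad x(\mathcal M)\ge1\ \text{ for all }W\in\mathcal F\text{ and majorities }\mathcal M\text{ on }W.\tag{1}$$
Its optimum $\mu_{\rm LP}$ is at most $\mu$.

We round a scaled solution $p$ of (1) by Algorithm 1. Define
$$\varepsilon=1/\lceil m^{1/5}\rceil,\qquad \mathcal S=\{U: 0.45m\le|U|\le0.55m,\ 1/m\le p_U\le1\},$$
$$\mathcal N_j(U,W)=\{U'\in\mathcal S: U\subseteq U'\subseteq W,\ |U'|=|U|+j\}.$$
A set $U\in\mathcal S$ is *rich* if, for some $j\ge1$, it lies in more than $m^{j+3}$ members of $\mathcal S$ of size $|U|+j$. A *test* at $V\in\mathcal S$ is a family of one of the following two forms, where $W\supseteq V$ is any set of size at most $m$.

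- **(a)** $\mathcal N_j(V,W)$, where $V$ is not rich, $j\ge2$, and the family has weight at least $jm^{3/2}$.
- **(b)** $\bigcup_{e\in X}\mathcal N_1(V\setminus\{e\},W)$, where $X\subseteq V$, each $V\setminus\{e\}$ with $e\in X$ is a member of $\mathcal S$ that is not rich, and the union has weight at least $m^{3/2}$.

> **Algorithm 1: Antichain Rounding**
>
> 1. Select every set with $p_U>1$ and every rich set.
> 2. Put each ground element into $R$ independently with probability $\varepsilon$. Draw $s\in[0,1)$ uniformly, and let $\theta(a)$ be the fractional part of $s+\varepsilon a$.
> 3. Select $U\in\mathcal S$ if $p_U>\theta(|U\cap R|)$ or $|U\cap R|\notin[\varepsilon m/4,\varepsilon m]$.
> 4. Mark each $U\in\mathcal S$ independently with probability $\varepsilon p_U$. Select the marked sets.
> 5. Select $V\in\mathcal S$ if some test at $V$ has no marked member.

The rows play the following roles.

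**Row 1:** Rich sets are rare. Once they are selected, the number of tests at a set is bounded in terms of $m$ alone.

**Rows 2 and 3:** The thresholds average about $1/2$ inside a parent set and are constant on large subcubes. Correlated thresholds go back to Lovász (1975a). Counting a random color by residues, and selecting the unbalanced sets outright, follows Guruswami and Sandeep (2020).

**Rows 4 and 5:** Little weight survives directly above or beside an unselected set. An upward closed family without selected members therefore behaves like an antichain, and the random chain argument of Lubell (1966) applies.

**Theorem 3.4.** *Let $m$ be sufficiently large, and let $p\ge0$ be finitely supported on nonempty sets of size at most $m$. Algorithm 1 selects a subfamily $\mathcal U$ of the support with $\mathbb E|\mathcal U|\le(1+O(\varepsilon))\|p\|$. In every outcome, if $|W|\le m$ and $\mathcal A\subseteq2^W$ is upward closed and disjoint from $\mathcal U$, then*
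$$p(\mathcal A)\le\left(\tfrac12+O(\varepsilon)\right)K.$$

*Proof.* See Appendix B.2. ∎

Making the output closed costs only a lower-order term, and the randomness can be removed.

**Theorem 3.5.** *For every sufficiently large fixed $m$, a deterministic polynomial-time algorithm finds a closed base of $\mathcal F$ of size at most*
$$\left(\tfrac12+O(m^{-1/5})\right)K\,\mu_{\rm LP}(\mathcal F).$$

*Proof.* See Appendix B.3. ∎

## 4 Hardness of Approximation

### 4.1 Bounded Parent Sets

We show that any one majority can be made the only expensive constraint. Each of its minimal members then simulates one part of a vertex cover instance.

**Theorem 4.1.** *Fix $m\ge2$, $\gamma\in(0,1)$, and a majority on $[m]$ with $k$ minimal members. A randomized polynomial-time algorithm maps a $k$-partite $k$-uniform hypergraph $H$ to a family $\mathcal F$ of $m$-sets and a number $L>0$ such that, with probability at least $0.9$,*
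$$(\tau(H)-\gamma)L\le\mu(\mathcal F)\le\mu^*(\mathcal F)\le(\tau(H)+\gamma)L,\qquad \mu_{\rm LP}(\mathcal F)\le(\tau^*(H)+\gamma)L.$$

*Proof.* See Appendix B.4. ∎

The obstacle is that subsets of a parent set overlap, while the vertices of $H$ must be chosen independently. We distribute each vertex among the elements of a subset so that only the whole subset identifies it. Padding then equalizes the costs of the minimal members, even when their sizes differ. For even $m$, this freedom is needed to reach the sharp constant.

**Lemma 4.2.** *There is a majority on $[m]$ with $k=(1-O(m^{-1/2}))K$ minimal members. For odd $m$, one can take $k=K$.*

*Proof.* See Appendix B.5. ∎

**Theorem 4.3.** *Suppose that a majority on $[m]$ has $k\ge4$ minimal members. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm always finds a base of size at most $(k/2-1)\mu^*(\mathcal F)$. In particular, the ratio $(\frac12-O(m^{-1/2}))K$ is unattainable. Unconditionally, the integrality gap of (1) is $(\frac12+o(1))K$.*

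*Proof.* See Appendix B.6. ∎

For example, the ratio $4$ is unattainable for $m=5$, and $16.5$ is unattainable for $m=7$.

### 4.2 Unbounded Parent Sets

Since $|\mathcal F|\le\mu(\mu+1)/2\le\mu^2$, the base $\mathcal U=\mathcal F$ has ratio at most $\sqrt{|\mathcal F|}$. Its exponent cannot be improved.

**Theorem 4.4.** *Let $m$ be unrestricted. For every $\eta>0$, approximating $\mu(\mathcal F)$ within $|\mathcal F|^{1/2-\eta}$ is NP-hard.*

*Proof.* See Appendix B.7. ∎

## 5 Conclusion

We determined the asymptotic approximability of optimal candidate parent subsets. With at most $m$ parents, the threshold is $(1+o(1))2^m/\sqrt{2\pi m}$, and a single linear program attains it. The threshold is unchanged by the additional constraints of decomposed and conventional quadratization. With no parent limit, no polynomial-time algorithm improves the worst-case exponent of the one-bit-per-set encoding, unless $\mathrm P=\mathrm{NP}$.

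**Limitations.** First, Algorithm 1 is analyzed only for very large $m$, and we make no claim about its practical speed. Second, the reduction in Theorem 4.1 is randomized. Third, the hard families use arbitrary local scores and need not arise from BDeu scores of a dataset. Finally, our bounds concern formulations built from unions of sets, not arbitrary QUBO encodings.

**Future Works.** The exact thresholds for $m=3$ and $m=4$ remain open and are the most relevant in practice. It is also open whether the threshold for every $m$ is half the maximum number of minimal members of a majority on $[m]$.

## References

Aharoni, R.; Holzman, R.; and Krivelevich, M. 1996. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica* 16.

Anthony, M.; Boros, E.; Crama, Y.; and Gruber, A. 2017. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming* 162.

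Arpe, J.; and Manthey, B. 2009. Approximability of minimum AND-circuits. *Algorithmica* 53.

Babai, L.; Nisan, N.; and Szegedy, M. 1992. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences* 45.

Boros, E.; and Hammer, P. L. 2002. Pseudo-Boolean optimization. *Discrete Applied Mathematics* 123.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Conlon, D.; and Gowers, W. T. 2016. Combinatorial theorems in sparse random sets. *Annals of Mathematics* 184.

Füredi, Z.; and Katona, G. O. H. 2006. 2-bases of quadruples. *Combinatorics, Probability and Computing* 15.

Gowers, W. T. 2010. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society* 42.

Green, B.; and Tao, T. 2008. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics* 167.

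Guruswami, V.; and Sandeep, S. 2020. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344.

Lovász, L. 1975a. On minimax theorems of combinatorics. Doctoral thesis, *Matematikai Lapok* 26.

Lovász, L. 1975b. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13.

Lubell, D. 1966. A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1.

O'Gorman, B.; Babbush, R.; Perdomo-Ortiz, A.; Aspuru-Guzik, A.; and Smelyanskiy, V. 2015. Bayesian network structure learning using quantum annealing. *European Physical Journal Special Topics* 224.

Raghunathan, A. U.; Cardonha, C.; Bergman, D.; and Nohra, C. J. 2022. Recursive McCormick linearization of multilinear programs. arXiv:2207.08955.

Reingold, O.; Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2008. Dense subsets of pseudorandom sets. In *FOCS*.

Rosenberg, I. G. 1975. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17.

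Sachdeva, S.; and Saket, R. 2011. Nearly optimal NP-hardness of vertex cover on $k$-uniform $k$-partite hypergraphs. arXiv:1105.4175.

Shikuri, Y. 2025. Decomposed quadratization: Efficient QUBO formulation for learning Bayesian network. In *AAAI*. arXiv:2006.06926.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

## Appendix A: Notations

| Notation | Description |
|---|---|
| $\mathcal F$, $m$ | the input family and the bound on the sizes of its members |
| $K$ | $\binom m{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m)$ |
| $\mu_{\rm LP}\le\mu\le\mu^*$ | the optima for relaxation (1), bases, and closed bases |
| $\mathcal M$, $\mathcal T$, $k$ | a majority, its minimal members, and their number |
| $\varepsilon$ | $1/\lceil m^{1/5}\rceil$ |
| $\mathcal S$ | the sets of central size and moderate weight |
| $\mathcal N_j(U,W)$ | the members of $\mathcal S$ inside $W$ that extend $U$ by $j$ elements |
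| $R$, $\theta$ | the random ground subset and the threshold function |
| $\tau$, $\tau^*$ | the integral and fractional vertex cover numbers |

## Appendix B: Proof

### B.1 Proof of Lemma 3.2

Suppose that $W=U\cup U'$ with $U,U'\in\mathcal U$, and let $\mathcal M$ be a majority on $W$. If $U\notin\mathcal M$, then $W\setminus U\in\mathcal M$, and hence $U'\in\mathcal M$.

Conversely, suppose that $W$ is not such a union. The sets $W\setminus U$ with $U\in\mathcal U$ and $U\subseteq W$ are then nonempty and pairwise intersecting. Extend them to a maximal intersecting family on $W$. This majority contains each $W\setminus U$, so it contains no member of $\mathcal U$. ∎

### B.2 Proof of Theorem 3.4

**Expected size.** We have $|\mathcal S|\le m\|p\|$. Each $\theta(|U\cap R|)$ is uniform on $[0,1)$. Therefore the rules $p_U>1$ and $p_U>\theta(|U\cap R|)$ together select at most $\|p\|$ sets in expectation. We bound the other contributions in turn.

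A member of $\mathcal S$ has at most $m^j/j!$ subsets with $j$ fewer elements. By double counting, the number of rich sets is at most
$$\sum_{j\ge1}\frac{|\mathcal S|\,m^j}{j!\,m^{j+3}}\le\frac{2|\mathcal S|}{m^3}.$$

For $U\in\mathcal S$, the mean of $|U\cap R|$ lies in $[0.45\varepsilon m,0.55\varepsilon m]$. By the Chernoff bound, the second rule of row 3 selects $U$ with probability $e^{-\Omega(\varepsilon m)}$. Row 4 selects at most $\varepsilon\|p\|$ sets in expectation.

For row 5, fix $V\in\mathcal S$ and count its tests. In case (a), fix $j$, and let $Y$ be the union of the members of $\mathcal S$ that extend $V$ by $j$ elements. Since $V$ is not rich, $|Y|\le m^{j+4}$. The test is determined by $W\cap Y$, which has at most $(|Y|+1)^m\le m^{(j+5)m}$ possible values.

In case (b), let $Y$ be the union of the members of $\mathcal S$ that extend some non-rich $V\setminus\{e\}\in\mathcal S$ by one element. Then $|Y|\le m^6$. The test is determined by $X$ and $W\cap Y$, so there are at most $2^mm^{7m}$ tests.

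A family of weight $w$ has no marked member with probability at most $e^{-\varepsilon w}$. Also $\varepsilon m^{3/2}\ge m^{1.3}/2$. Hence row 5 selects $V$ with probability at most
$$\sum_{j\ge2}m^{(j+5)m}e^{-jm^{1.3}/2}+2^mm^{7m}e^{-m^{1.3}/2}\le m^{-2}$$
for large $m$. Summing all contributions gives $\mathbb E|\mathcal U|\le(1+O(\varepsilon))\|p\|$.

**Reduction to subcubes.** Fix an outcome, a set $W$, and a family $\mathcal A$ as in the theorem. We may assume $|W|=m$. Otherwise, add new elements outside $R$ and replace $\mathcal A$ by its upward closure. This adds only unselected sets of weight zero.

Every member of $\mathcal A$ has weight at most $1$. The members outside $\mathcal S$ therefore have total weight at most
$$2^m/m+2^{m+1}e^{-m/200}=O(\varepsilon K).$$
It remains to bound $p(\mathcal B)$, where $\mathcal B=\mathcal A\cap\mathcal S$.

Let $r=|W\cap R|$. If $r<\varepsilon m/4$, then $\mathcal B$ is empty by row 3. If $r>3\varepsilon m$, then each $U\in\mathcal B$ has $|U\cap R|<r/3$, so $|\mathcal B|\le2^me^{-r/18}=O(\varepsilon K)$. We may thus assume $\varepsilon m/4\le r\le3\varepsilon m$.

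For $D\subseteq W\cap R$, let $\mathcal B_D=\{U\in\mathcal B:U\cap R=D\}$. This family lies in the subcube of sets between $D$ and $D\cup(W\setminus R)$, which has dimension $m-r$. For large $m$, every $U\in\mathcal B_D$ satisfies
$$p_U\le\theta(|D|),\qquad|U\setminus R|\ge0.4m,\qquad|W\setminus(R\cup U)|\ge0.4m.$$

**A random chain.** Let $\mathcal C$ be a uniformly random maximal chain of this subcube. Put $Z=p(\mathcal C\cap\mathcal B_D)$. Then
$$Z^2\le\theta(|D|)Z+2Q,\qquad\text{where }Q=\sum_{\substack{U,V\in\mathcal C\cap\mathcal B_D\\U\subsetneq V}}p_Up_V.\tag{2}$$
We claim that $\mathbb EQ=O(m^{-1/4})\,\mathbb EZ$. Split the pairs according to $j=|V\setminus U|$, and note that $j\le0.1m$.

*Pairs with $j\ge2$.* Let $U\in\mathcal B_D$. The set $U$ is not rich, and $\mathcal N_j(U,W)\subseteq\mathcal A$ has no marked member. Since row 5 did not select $U$, we have $p(\mathcal N_j(U,W))<jm^{3/2}$.

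Put $a=|W\setminus(R\cup U)|\ge0.4m$. Given $U\in\mathcal C$, each extension of $U$ by $j$ elements in the subcube lies on $\mathcal C$ with probability $1/\binom aj$. Moreover,
$$\sum_{2\le j\le0.1m}\frac{jm^{3/2}}{\binom aj}=O(m^{-1/2}),$$
as we see by treating $j=2,3$ directly and using $\binom aj\ge\binom a4$ for the rest. These pairs contribute $O(m^{-1/2})\,\mathbb EZ$.

*Pairs with $j=1$.* Call $U\in\mathcal B$ *heavy* if $p(\mathcal N_1(U,W))>m^{3/4}+1$. Conditioning on $U\in\mathcal C$ as above, the pairs in which $U$ is not heavy contribute at most $\frac{m^{3/4}+1}{0.4m}\,\mathbb EZ$.

For the remaining pairs, fix $V\in\mathcal B_D$. Let $X$ consist of those $e\in V$ for which $V\setminus\{e\}$ is a heavy member of $\mathcal B$. The families $\mathcal N_1(V\setminus\{e\},W)\setminus\{V\}$ for $e\in X$ are pairwise disjoint, because their members omit exactly the element $e$ from $V$. Each has weight greater than $m^{3/4}$ and lies in $\mathcal A$.

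If $|X|\ge m^{3/4}$, these families and $V$ would form a test of type (b) without a marked member. Row 5 would then select $V$. Hence $|X|<m^{3/4}$.

Given $V\in\mathcal C$, its predecessor on the chain is uniform among at least $0.4m$ sets, and $p_U\le1$. The pairs with heavy $U$ therefore contribute at most $\frac{m^{3/4}}{0.4m}\,\mathbb EZ$. This proves the claim.

Taking expectations in (2) and using $(\mathbb EZ)^2\le\mathbb E[Z^2]$ gives $\mathbb EZ\le\theta(|D|)+O(\varepsilon)$. Every set of the subcube lies on $\mathcal C$ with probability at least $1/\binom{m-r}{\lfloor(m-r)/2\rfloor}$. By Stirling's formula and $r\le3\varepsilon m$, this binomial coefficient is $(1+O(\varepsilon))2^{-r}K$. Consequently,
$$p(\mathcal B_D)\le\bigl(\theta(|D|)+O(\varepsilon)\bigr)2^{-r}K.$$

**Averaging the thresholds.** Summing over $D$ gives
$$p(\mathcal B)\le\bigl(\mathbb E\theta(\beta)+O(\varepsilon)\bigr)K,\qquad\beta\sim\mathrm{Bin}(r,1/2).$$
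By unimodality, the total variation distance between $\beta$ and $\beta+1$ equals the largest point probability of $\beta$, which is at most $r^{-1/2}$. Thus, for $0\le i<1/\varepsilon$,
$$|\mathbb E\theta(\beta)-\mathbb E\theta(\beta+i)|\le\frac1{\varepsilon\sqrt r}=O(\varepsilon).$$
The average of $\theta$ over any $1/\varepsilon$ consecutive integers is at most $(1+\varepsilon)/2$. Hence $\mathbb E\theta(\beta)\le\frac12+O(\varepsilon)$, which completes the proof. ∎

### B.3 Proof of Theorem 3.5

Solve (1), which has polynomial size for fixed $m$. Let $x$ be an optimal solution. Put $p=\rho x$ with $\rho=(\frac12+c_0\varepsilon)K$, where $c_0$ is a sufficiently large absolute integer constant. Let $\mathcal S'=\{U:p_U\ge1/m\}$, so that $|\mathcal S'|\le m\|p\|$. We build three families.

**The family $\mathcal U_0$.** Initially, all members of $\mathcal S'$ are *unserved*. While some $W\in\mathcal F$ contains at least $2^{3m/4}$ unserved members of $\mathcal S'$, do the following. Split $W$ into two parts of size at most $\lceil m/2\rceil$. Add all nonempty subsets of each part to $\mathcal U_0$. Declare all members of $\mathcal S'$ inside $W$ *served*.

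The family $\mathcal U_0$ is closed, and
$$|\mathcal U_0|\le m\|p\|\,2^{-3m/4}\,2^{m/2+2}=O(\varepsilon)\|p\|.$$
Each served set belongs to $\mathcal U_0$ or is the union of two smaller members of $\mathcal U_0$.

**The family $\mathcal U_1$.** For each unserved $U$ with $p_U\ge m^2$, order its elements and add its singletons and nonempty initial segments to $\mathcal U_1$. This family is closed, contains each such $U$, and has at most $2m\|p\|/m^2$ members.

**The family $\mathcal U_2$.** Apply Algorithm 1 to the restriction of $p$ to the served sets, and call the output $\mathcal U_2$.

The union $\mathcal U$ of the three families is closed. Its expected size is at most $(1+O(\varepsilon))\rho\,\mu_{\rm LP}$.

Suppose that $\mathcal U$ misses a majority $\mathcal M$ on some $W\in\mathcal F$. By Theorem 3.4, the served members of $\mathcal M$ have weight at most $(\frac12+O(\varepsilon))K$. The members outside $\mathcal S'$ have weight at most $2^m/m$. The unserved members of $\mathcal S'$ in $\mathcal M$ have weight at most $m^22^{3m/4}$. Thus $p(\mathcal M)\le(\frac12+O(\varepsilon))K$, with a constant independent of $c_0$. For large $c_0$, this contradicts $p(\mathcal M)\ge\rho$. By Lemma 3.2, $\mathcal U$ is a base in every outcome.

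**Derandomization.** The selection rules change with $s$ only when $s+\varepsilon a$ equals $0$ or some $p_U$ modulo $1$, for an integer $0\le a\le m$. There are polynomially many such points, so we try one $s$ in each intervening interval.

For fixed $s$, whether $V$ is selected depends on a number of independent coins bounded in terms of $m$. These are the coins of its elements, its own mark, and the marks of the members of its tests. The tests can be enumerated using the sets $Y$ of Appendix B.2. The method of conditional expectations therefore runs in polynomial time. ∎

### B.4 Proof of Theorem 4.1

Let $\mathcal M$ be the given majority and $\mathcal T$ its family of minimal members. The members of $\mathcal T$ are pairwise intersecting and pairwise incomparable, and none equals $[m]$. Write $H\subseteq[N]^{\mathcal T}$ and set
$$\delta=\frac{\gamma}{3kN^k},\qquad q=\left\lceil\max\left\{m\left(\frac{40kN^2}{\delta}\right)^2,\ \frac{2^m}{\delta}\right\}\right\rceil.$$

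**Random labels.** For each $T\in\mathcal T$, choose a uniformly random function $\phi_T:[q]^T\to[N]$. Put $\nu_{T,v}=N\cdot\mathbf 1[\phi_T=v]$.

A *cylinder product* on $[q]^T$ is a product of $[0,1]$-valued functions, each of which ignores at least one coordinate. These are weighted forms of the cylinder intersections of Babai, Nisan, and Szegedy (1992). We need a dense model statement in the sense of Green and Tao (2008). Its minimax proof follows Gowers (2010) and Reingold et al. (2008), and its use for random sets follows Conlon and Gowers (2016).

**Lemma B.1.** *With probability at least $0.9$, the following hold for all $T$ and $v$, where expectations are uniform over $[q]^T$.*

1. *$\mathbb E\nu_{T,v}\le1+\delta$.*
2. *For each $A:[q]^T\to[0,1]$, there is $f:[q]^T\to[0,1]$ with $|\mathbb E[(\nu_{T,v}A-f)C]|\le\delta$ for every cylinder product $C$.*

*Proof.* Write $\nu=\nu_{T,v}$ and $t=|T|$. Every cylinder product has the form $\prod_{i\in T}C_i$, where $C_i$ ignores coordinate $i$. Rounding the factors independently shows that it is a convex combination of such products with $\{0,1\}$-valued factors. There are at most $2^{tq^{t-1}}$ of the latter. Let $\mathcal G$ be the convex hull of these products and their negatives. With $g_+=\max\{g,0\}$, define
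$$\Delta=\max_{g\in\mathcal G}\mathbb E[(\nu-1)g_+]\ge0.$$

The values $\nu(w)$ are independent, have mean $1$, and lie in $[0,N]$. Let $\sigma_w$ be independent uniform signs. We apply symmetrization, the contraction principle for the $N$-Lipschitz maps $y\mapsto\nu(w)y_+$, and the maximal inequality for finitely many sub-Gaussian variables (Boucheron, Lugosi, and Massart 2013, Chapters 2 and 11). They give
$$\begin{aligned}\mathbb E_\phi\Delta&\le2\,\mathbb E_{\phi,\sigma}\max_{g\in\mathcal G}q^{-t}\sum_w\sigma_w\nu(w)g_+(w)\\&\le2N\,\mathbb E_\sigma\max_{g\in\mathcal G}q^{-t}\sum_w\sigma_wg(w)\\&\le2N\sqrt{2q^{-t}\ln\bigl(2^{1+tq^{t-1}}\bigr)}\le4N\sqrt{m/q}.\end{aligned}$$
By Markov's inequality and the choice of $q$, with probability at least $0.9$ we have $\Delta\le\delta$ for all $kN$ pairs $(T,v)$.

Taking $g=1$ proves item 1. For item 2, the minimax theorem gives
$$\min_{0\le f\le1}\ \max_{g\in\mathcal G}\mathbb E[(\nu A-f)g]=\max_{g\in\mathcal G}\mathbb E[\nu Ag-g_+]\le\Delta.$$
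Since $\mathcal G=-\mathcal G$, the bound also holds in absolute value. ∎

From now on, assume the conclusions of Lemma B.1.

**Construction.** For each $T\in\mathcal T$, we introduce three kinds of coordinates and specify which positions $i\in[m]$ see them.

- For each $i\in T$, a *share* $w_{T,i}\in[q]$ is seen only by $i$. We write $w_T=(w_{T,i})_{i\in T}$.
- A coordinate $a_T\in[q^{c_T}]$ is seen by all $i\notin T$. Here $c_T$ is the total number of shares seen by the positions in $T$.
- A coordinate $b_T\in[q^{mk+1}]$ is seen by all $i\in T$.

A *point* $\omega$ assigns a value to every coordinate. Let $e_i(\omega)$ be the ground element consisting of the index $i$ and the values of all coordinates seen by $i$. For $S\subseteq[m]$, call
$$\omega[S]=\{e_i(\omega):i\in S\}$$
an *$S$-view*. The number of $S$-views is the product of the range sizes of the coordinates seen by positions in $S$. A uniform point gives a uniform $S$-view.

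A set $T\in\mathcal T$ sees $c_T$ shares. It sees $a_{T'}$ exactly when $T'\ne T$, by incomparability. It sees every $b_{T'}$, because $T\cap T'\neq\emptyset$. Hence the number of $T$-views is the same for all $T\in\mathcal T$, namely
$$\Lambda=q^{\sum_{T'}c_{T'}+k(mk+1)}.$$

The number of points is at most $q^{mk}\Lambda$. If $S\notin\mathcal M$, then $[m]\setminus S$ contains some $T\in\mathcal T$, so $S$ does not see $b_T$. There are thus at most $\Lambda/q$ views for each $S\notin\mathcal M$.

Write $W(\omega)=\{e_1(\omega),\dots,e_m(\omega)\}$. We output
$$\mathcal F=\{W(\omega):(\phi_T(w_T))_{T\in\mathcal T}\in H\},\qquad L=\Lambda/N.$$
For fixed $m$ and $\gamma$, the number of points is polynomial in $N$.

**Upper bounds.** Take a minimum vertex cover of $H$. Let $\mathcal U$ contain all $S$-views with $\emptyset\ne S\notin\mathcal M$. Add all $T$-views for which $(T,\phi_T(w_T))$ lies in the cover.

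Each $W(\omega)\in\mathcal F$ is then the union of $\omega[T]\in\mathcal U$ and $\omega[[m]\setminus T]\in\mathcal U$ for some $T$. Every nonempty proper subset of a member of $\mathcal U$ is an $S$-view with $S\notin\mathcal M$, so $\mathcal U$ is closed. By item 1 of Lemma B.1 and $\tau(H)\le N$,
$$|\mathcal U|\le\tau(H)(1+\delta)L+2^m\Lambda/q\le(\tau(H)+2N\delta)L\le(\tau(H)+\gamma)L.$$

For the relaxation, take a minimum fractional cover $y$. Give weight $1$ to the $S$-views with $\emptyset\ne S\notin\mathcal M$, and weight $y_{T,\phi_T(w_T)}$ to each $T$-view. The majority $\{\omega[S]:S\in\mathcal M\}$ on $W(\omega)\in\mathcal F$ has weight at least $1$. Every other majority on $W(\omega)$ contains an $S$-view with $S\notin\mathcal M$. The same count gives $\mu_{\rm LP}\le(\tau^*(H)+\gamma)L$.

**Lower bound.** Let $\mathcal U$ be a minimum base. Each member is a subset of a member of $\mathcal F$, and hence an $S$-view for a unique $S$. Discard it if $S\notin\mathcal M$. Otherwise, shrink it to a $T$-view for some $T\in\mathcal T$ with $T\subseteq S$. The resulting family $\mathcal U'$ has at most $\mu(\mathcal F)$ members. By Lemma 3.2, every member of $\mathcal F$ contains a member of $\mathcal U'$.

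Put $A_T(\omega)=\mathbf 1[\omega[T]\notin\mathcal U']$. For each edge $(v_T)_T\in H$ and each point $\omega$,
$$\prod_{T\in\mathcal T}\nu_{T,v_T}(w_T)\,A_T(\omega)=0.\tag{3}$$

Fix $T$ and $v$. For every value of the coordinates other than $w_T$ that $T$ sees, apply item 2 of Lemma B.1 to $A_T$ as a function of $w_T$. This defines a function $f_{T,v}(\omega)\in[0,1]$ that depends only on the coordinates seen by $T$.

Average (3) over $\omega$, and replace the factors $\nu_{T,v_T}A_T$ by $f_{T,v_T}$ one at a time. To bound the error of the step for $T$, fix all coordinates except $w_T$. For $T'\ne T$, the function $\nu_{T',v_{T'}}$ is now constant. Both $A_{T'}$ and $f_{T',v_{T'}}$ ignore $w_{T,i}$ for any $i\in T\setminus T'$, and such an $i$ exists. The other factors thus form a cylinder product, multiplied by the remaining values of $\nu$.

These remaining values depend on disjoint coordinates. After averaging over them, the error of the step is at most $\delta(1+\delta)^k\le2\delta$. Consequently,
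$$\mathbb E\prod_{T\in\mathcal T}f_{T,v_T}\le2k\delta\qquad\text{for every edge }(v_T)_T\in H.\tag{4}$$

Now draw a uniform $\omega$, and choose each vertex $(T,v)$ independently with probability $1-f_{T,v}(\omega)$. By (4), the expected number of uncovered edges is at most $2k\delta N^k$. Use item 2 with $C=1$ and the identity $\sum_v\nu_{T,v}=N$. The expected number of chosen vertices is then at most
$$\sum_{T,v}\bigl(1-\mathbb E[\nu_{T,v}A_T]+\delta\bigr)=N\sum_T\mathbb E[1-A_T]+kN\delta=\frac{|\mathcal U'|}{L}+kN\delta.$$
Adding one vertex from each uncovered edge gives a cover. Therefore
$$\tau(H)\le\mu(\mathcal F)/L+3k\delta N^k=\mu(\mathcal F)/L+\gamma.\qquad∎$$

### B.5 Proof of Lemma 4.2

For odd $m$, take all sets of size greater than $m/2$.

For even $m$, fix $B\subseteq[m]$ of odd size $b\in\{m/2,m/2+1\}$. Let $\mathcal M$ contain all sets of size greater than $m/2$, and the sets $S$ of size $m/2$ with $|S\cap B|>b/2$. This is a majority. Its $K/2$ members of size $m/2$ are minimal. So is every set $S$ of size $m/2+1$ with $|S\cap B|<b/2$.

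Generate a uniform set of size $m/2+1$ by adding a random element to a uniform set $S_0$ of size $m/2$. By complementation, $|S_0\cap B|<b/2$ holds with probability $1/2$. Any single value of $|S_0\cap B|$ has probability at most
$$\binom b{\lfloor b/2\rfloor}\binom{m-b}{\lfloor(m-b)/2\rfloor}\Big/K=O(m^{-1/2}).$$
Hence a fraction at least $\frac12-O(m^{-1/2})$ of the sets of size $m/2+1$ are minimal. Since $\binom m{m/2+1}=(1-O(1/m))K$, the lemma follows. ∎

### B.6 Proof of Theorem 4.3

Choose $\eta,\gamma>0$ so small that
$$\left(\tfrac k2-1\right)(1+\gamma)<\tfrac k2-1+\tfrac1{2k}-\eta-\gamma.$$
Apply Theorem 4.1 to an instance $(H,t)$ of Theorem 2.3, and suppose that the reduction succeeds. If $\tau(H)\le t$, the assumed algorithm returns a base of size at most $(\frac k2-1)(1+\gamma)tL$. In the other case, every base has size at least $(\frac k2-1+\frac1{2k}-\eta-\gamma)tL$. The cases are thus distinguished with probability at least $0.9$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Lemma 4.2 gives the asymptotic form.

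For the integrality gap, apply Theorem 4.1 to hypergraphs with $\tau/\tau^*$ approaching $k/2$, and let $\gamma\to0$. The supremum of $\mu/\mu_{\rm LP}$ is then at least $k/2$. Lemma 4.2 and Theorem 3.5 complete the proof. ∎

### B.7 Proof of Theorem 4.4

Let $G$ be a graph on $[n]$ with $n\ge2$. Let $M(v)$ be the set of vertices other than $v$ that are not adjacent to $v$. On the ground set $[n]\times[n]$, define $\mathcal F$ to consist of the $n^2$ distinct sets
$$W_{v,c}=\{(v,c)\}\cup\bigl(M(v)\times[n]\bigr),\qquad v,c\in[n].$$

Take an optimal coloring of $G$. If $I$ is the color class of $v$, then
$$W_{v,c}=(I\times\{c\})\cup(M(v)\times[n]).$$
When $M(v)$ is empty, the first set alone suffices. Hence $\mu(\mathcal F)\le n\chi(G)+n\le2n\chi(G)$.

Conversely, let $\mathcal U$ be a base. Assign to each pair $(v,c)$ a set $U\in\mathcal U$ with $(v,c)\in U\subseteq W_{v,c}$. If distinct pairs $(v,c)$ and $(v',c')$ receive the same set, then $(v',c')\in W_{v,c}$, so $v'\in M(v)$. The pairs assigned to one set therefore have distinct first coordinates, and these form an independent set of $G$. Each vertex lies in $n$ of these independent sets, counted with multiplicity. The fractional chromatic number thus satisfies $\chi_f(G)\le|\mathcal U|/n$.

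Since $\chi(G)\le(1+\ln n)\chi_f(G)$ (Lovász 1975b), we obtain
$$\frac{n\,\chi(G)}{1+\ln n}\le\mu(\mathcal F)\le2n\,\chi(G).$$
An approximation of $\mu(\mathcal F)$ within $|\mathcal F|^{1/2-\eta}=n^{1-2\eta}$ would therefore approximate $\chi(G)$ within $2(1+\ln n)n^{1-2\eta}$. For large $n$, this factor is at most $n^{1-\eta}$. Approximating the chromatic number within $n^{1-\eta}$ is NP-hard for every $\eta>0$ (Zuckerman 2007). ∎
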